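# On Lattice Approximation with Constant Error and the Efron–Stein Inequality

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial discrepancies, randomized rounding, bounded differences, Poincaré inequality

## Abstract

Independent randomized rounding concentrates every function with bounded differences, but its error on linear constraints grows with the size of the instance. We show that the error can be made constant while the variance inequality of independent rounding is almost fully retained.

Let $A$ be a real matrix whose columns have Euclidean norm at most 1, let $p\in[0,1]^n$ and let $K>2\pi$. There is a random $q\in\{0,1\}^n$ with mean $p$ such that each coordinate of $Aq$ stays in an interval of length $K$, and every function of $q$ satisfies the Efron–Stein inequality up to a factor $1/\gamma(K)$, where $\gamma(K)\ge 1-4\pi^2/K^2$. For $K\to\infty$ we obtain $\gamma(K)=1-(\pi^2+o(1))/K^2$, and the constant $\pi^2$ is best possible.

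Under this rounding every function with bounded differences has exponential tails about its own mean, on the scale of Azuma's inequality. Moreover, the sign vectors $x$ with $\|Ax\|_\infty\le K$ contain a set of size at least $2^{\gamma(K)n}$ which is closed under negation and carries a single-flip Markov chain with spectral gap at least $\gamma(K)/n$. The proof is topological and does not give an efficient algorithm.

## 1 Introduction

Rounding a fractional vector to a lattice point usually serves two purposes. Linear constraints should be violated as little as possible, and objective functions, which need not be linear, should behave predictably.

Independent rounding is well suited to the second purpose. Raghavan [19] derandomized it for linear functions. Srivastav and Stangier [21] extended his pessimistic estimators to functions with bounded martingale differences, and so could treat linear constraints and a quadratic objective together. For $m$ constraints with coefficients in $[0,1]$ their error is of order $\sqrt{m\ln m}$. They contrast this with Spencer's existence bound $O(\sqrt m)$ [20].

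The first purpose is now served optimally. Guo, Fang and Lu [13] proved the conjecture of Komlós that matrices with columns of Euclidean norm at most 1 have bounded discrepancy; see also [16]. Akbas and Sra [4] obtained roundings with constant error, exact marginals and an entropy bound, and Ercan [9] studies such distributions in convex order. Properties of this kind are preserved when two distributions are mixed. Concentration of non-linear functions is not, and it needs a different argument.

Concentration is known under strong forms of negative dependence [17], [10], but these results do not provide roundings for general matrices. The closest earlier result we know is due to Guo, Spielman and Zhang [12]. They prove a variance inequality of Efron–Stein type for an Ising model used for subgaussian vector balancing. An Ising measure charges every vertex of the cube, so it does not enforce a bound on the error.

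The purpose of this paper is to show that the Komlós bound can be enforced with probability one, for arbitrary marginals, at almost no loss in the Efron–Stein inequality. We also determine this loss asymptotically. Briefly, the results are as follows.

In the **Lattice Approximation** problem we are given a matrix $A$ with columns of Euclidean norm at most 1 and a vector $p\in[0,1]^n$. For every $K>2\pi$ we show the existence of a random $q\in\{0,1\}^n$ with mean $p$ such that $\|A(q-p)\|_\infty\le K$ always holds and

$$\Big(1-\frac{4\pi^2}{K^2}\Big)\operatorname{Var} f(q)\ \le\ \sum_{j=1}^n \mathbb E\,\operatorname{Var}\big(f(q)\mid q_k,\ k\ne j\big)\qquad\text{for all } f:\{0,1\}^n\to\mathbb R .$$

With the factor 1 on the left, this is the Efron–Stein inequality for independent variables [8], [22]. The theorem also holds for dice with any number of faces. In the binary case all linear functions can in addition be made subgaussian, at a further loss in the factor.

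For a function with **Bounded Differences** $d_1,\dots,d_n$, deviations from its mean then have exponential tails on the scale $(\sum d_j^2)^{1/2}$. The mean is taken under our rounding. In general it cannot agree with the mean under independent rounding (Example 4).

For **Balanced Colourings** we obtain a large and well connected family of Komlós colourings. In particular, some colouring can be turned into its negative, one sign at a time, with bounded discrepancy throughout. For random matrices, well connected clusters of solutions were found by Abbe, Li and Sly [1]. Our statement holds for every matrix with columns of norm at most 1.

The proof does not use the Komlós theorem. The distribution is a limit of distributions $|\varphi|^2$, where $\varphi$ is a null vector of a finite Dirac operator. The operator itself depends on $|\varphi|^2$: it contains a term for each of a list of functions, switched on when that function violates the desired inequality. A Chern class shows that this non-linear equation has a solution, and anticommutation shows that a solution admits essentially no violation.

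Several ingredients are borrowed. Anticommuting signs on the cube are the device of Huang [14]. Operators of a similar shape are known as spectral localizers [7]. The tangent barrier comes from Dirac operator proofs of Gromov's width inequalities for scalar curvature [6], [23]. The topological input is the Bott element in the form of Atiyah, Bott and Shapiro [5].

The next section states the problem formally. The main theorem and its optimality are proved in Section 3, and Section 4 contains the applications.

## 2 The Rounding Problem

Let $n,m\ge1$, and let $\Omega=\Omega_1\times\dots\times\Omega_n$ be a product of finite sets. For a distribution $\mu$ on $\Omega$ let $\mu_j$ denote its $j$-th marginal. For $f:\Omega\to\mathbb R$ put

$$\mathcal E_j(f)=\mathbb E\big(f-\mathbb E(f\mid\omega_k,\ k\neq j)\big)^2,\qquad \mathcal E_\mu(f)=\sum_{j=1}^n\mathcal E_j(f),$$

where all expectations refer to $\mu$. The number $\mathcal E_j(f)$ is the sum of $\mu(L)\operatorname{Var}(f\mid L)$ over the lines $L$ in direction $j$. Hence it is continuous in $\mu$.

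**Definition 2.1** *The distribution $\mu$ satisfies the Efron–Stein inequality with constant $\gamma>0$, briefly $ES(\gamma)$, if $\gamma\operatorname{Var}_\mu(f)\le\mathcal E_\mu(f)$ for all $f:\Omega\to\mathbb R$.*

The Glauber dynamics of $\mu$ picks a coordinate uniformly at random and resamples it given the others. Its Dirichlet form is $\mathcal E_\mu/n$. So $ES(\gamma)$ says that its spectral gap is at least $\gamma/n$.

**Definition 2.2** *An instance consists of distributions $p_j$ on $\Omega_j$ and vectors $a_j(s)=(a_{ij}(s))_{i\le m}\in\mathbb R^m$ with $\|a_j(s)\|_2\le\frac12$, for $j\le n$ and $s\in\Omega_j$. Put*

$$F(\omega)=\sum_{j=1}^n a_j(\omega_j).$$

*A rounding of width $K$ is a distribution $\mu$ on $\Omega$ such that*

*(i) $\mu_j=p_j$ for all $j$,*

*(ii) $\|F(\omega)-F(\omega')\|_\infty\le K$ for all $\omega,\omega'$ in the support of $\mu$.*

A matrix $A$ with columns $A_j$ of norm at most 1 and a vector $p\in[0,1]^n$ define a *binary instance*, with $\Omega_j=\{0,1\}$ and $a_j(s)=(s-\frac12)A_j$. Here we write $q$ for $\omega$. Since $p$ is a convex combination of the support, a rounding of width $K$ satisfies $\|A(q-p)\|_\infty\le K$.

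The problem is to find a rounding of bounded width which satisfies $ES(\gamma)$ with $\gamma$ independent of the instance. The following examples show where the difficulty lies.

**Example 1 (Independent rounding)**
The product of the $p_j$ satisfies $ES(1)$. For $A=(1,\dots,1)$ and $p=(\frac12,\dots,\frac12)$ its width is $n$.

**Example 2 (A colouring and its negative)**
Let $p=(\frac12,\dots,\frac12)$ and $n\ge2$. The uniform distribution on a Komlós colouring and its negative is a rounding of bounded width. But $\mathcal E_\mu$ vanishes identically.

**Example 3 (Conditioning)**
One might condition independent rounding on having small error. If some good point has no good neighbour, the result satisfies no Efron–Stein inequality. This happens for random matrices, since typical solutions of the symmetric binary perceptron are isolated [2], [18].

**Example 4 (The mean must move)**
Divide the variables into blocks of size $b$, let the rows of $A$ be the indicator vectors of the blocks, and let $p=(\frac12,\dots,\frac12)$. Changing one coordinate changes $f(q)=\|A(q-p)\|_1$ by at most 1. Under independent rounding the mean of $f$ has order $n/\sqrt b$. Under any rounding of width $K$ we have $f\le Kn/b$. For fixed $b$ much larger than $K^2$, the two means differ by a multiple of $n$.

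## 3 Dirac Operators and Barriers

For $K>2\pi$ define

$$\Lambda=\min\Big\{\frac{2\pi}{K},\ \frac{\pi(1+K^{-1/2})}{K-2\sqrt K}\Big\},\qquad \gamma(K)=1-\Lambda^2 .$$

Then $\gamma(K)\ge1-4\pi^2/K^2>0$, and $\gamma(K)=1-(\pi^2+o(1))/K^2$ as $K\to\infty$.

**Theorem 3.1** *Let $K>2\pi$.*

*(a) Every instance has a rounding of width $K$ which satisfies $ES(\gamma(K))$.*

*(b) Let $0<\eta<\gamma(K)$. Every binary instance has a rounding of width $K$ which satisfies $ES(\gamma(K)-\eta)$ and*

$$\mathbb E\exp\langle b,q-\mathbb Eq\rangle\le\exp\Big(\frac{\|b\|_2^2}{4\sqrt\eta}\Big)\qquad\text{for all } b\in\mathbb R^n. \tag{1}$$

*(c) For a binary instance with $p=(\frac12,\dots,\frac12)$, the roundings in (a) and (b) can be chosen invariant under $q\mapsto\mathbf 1-q$.*

We recall some standard facts. For $d\ge1$ there are $2d$ pairwise anticommuting Hermitian involutions $c_1,\dots,c_{2d}$, called generators, which act irreducibly on $S=\mathbb C^{2^d}$. A scalar multiple of their product is a Hermitian involution. Its eigenspaces $S^+$ and $S^-$ are interchanged by each generator. For $\xi\in\mathbb R^{2d}$ the *Clifford multiplication* $c(\xi)=\sum\xi_kc_k$ satisfies $c(\xi)^2=\|\xi\|_2^2$.

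The bundle on the $2d$-sphere with clutching map $c(\xi):S^+\to S^-$ generates the reduced complex K-theory of the sphere [5]. Its $d$-th Chern class is $\pm(d-1)!$ times the generator of the top cohomology [15]. In particular this class is not zero.

The proof of Theorem 3.1 begins with two lemmas which do not involve the instance.

**Lemma 3.2** *Let $E^+,E^-$ be finite-dimensional complex Hilbert spaces, and let $\Sigma$ be the unit sphere of $E^+$. Let $G_\sigma:\mathbb R^{2d}\times\Sigma\to E^-$, $0\le\sigma\le1$, be jointly continuous, and let $R>0$. Suppose that*

*(i) $G_\sigma(\xi,\zeta\varphi)=\zeta G_\sigma(\xi,\varphi)$ for all complex $\zeta$ with $|\zeta|=1$,*

*(ii) no $G_\sigma$ has a zero with $\|\xi\|_2=R$,*

*(iii) $G_0(\xi,\varphi)=D(\xi)\varphi$, where $D(\xi)$ is the direct sum of $k\ge1$ copies of $c(\xi):S^+\to S^-$ and a constant isomorphism.*

*Then $G_1$ has a zero.*

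**Proof.** Suppose not. Write the $2d$-sphere as the union of two balls. Let $E$ be the bundle with fibre $E^+$ over the first ball and $E^-$ over the second, glued by $D$. Its $d$-th Chern class $\mathrm c_d(E)$ is $k$ times that of the bundle above, so it is not zero. Let $L$ be the tautological line bundle on the projective space $\mathbb P(E^+)$.

A map with property (i) is a section of $L^*\otimes E$ over the product of its parameter domain with $\mathbb P(E^+)$. Over the first ball take the map $\varphi\mapsto\varphi$. It is glued to $G_0$ on the boundary $\|\xi\|_2=R$. Continue it by the homotopy $G_\sigma$ over a collar of the second ball, and by $G_1$ over the rest. This is a section without zeros, so the top Chern class of $L^*\otimes E$ vanishes.

On the other hand, let $N=\dim E^+$ and $x=\mathrm c_1(L^*)$. Since $x^N=0$, the top Chern class is

$$\sum_{i}\mathrm c_i(E)\,x^{N-i}=\mathrm c_d(E)\,x^{N-d}.$$

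We have $1\le d\le 2^{d-1}\le N$, so this class is not zero by the Künneth formula. This is a contradiction. □

**Lemma 3.3** *There is a continuous, odd, non-decreasing function $\vartheta:\mathbb R\to[-\frac\pi2,\frac\pi2]$, positive on $(0,\infty)$ and equal to $\frac\pi2$ on $[\frac K2,\infty)$, with the following property. If $f$ and $M$ are Hermitian matrices with $\|[f,M]\|\le\ell$ and $\|[f,[f,M]]\|\le\ell$, then*

$$\|[\vartheta(f),M]\|\le\Lambda\ell .$$

**Proof.** Put $T=[f,M]$, and suppose that $\vartheta'(s)=\int e^{\mathrm ixs}\,d\nu(x)$ for a finite signed measure $\nu$. Comparing entries in an eigenbasis of $f$ gives the familiar formula

$$[\vartheta(f),M]=\int\!\!\int_0^1 e^{\mathrm ixvf}\,T\,e^{-\mathrm ixvf}\,e^{\mathrm ixf}\,dv\,d\nu(x). \tag{2}$$

The triangular density $\tau_b(s)=b^{-1}(1-|s|/b)_+$ is represented in this way by a positive measure $\nu_b$, whose mass is $\tau_b(0)=1/b$. For $\vartheta'=\pi\tau_{K/2}$, formula (2) therefore gives the bound $2\pi\ell/K$.

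For the second bound let $b=\sqrt K$ and $W=K-2b$. Let $\vartheta'$ be $\pi$ times the convolution of $\tau_b$ with the uniform density on $[-W/2,W/2]$. Then

$$0\le\vartheta'\le\frac\pi W,\qquad d\nu=\pi\,\frac{\sin(xW/2)}{xW/2}\,d\nu_b,\qquad \int|x|\,d|\nu|\le\frac{2\pi}{Wb}.$$

Since $\|[f,T]\|\le\ell$, we have $\|e^{\mathrm ixvf}Te^{-\mathrm ixvf}-T\|\le|x|v\ell$. Hence (2) differs from $T\vartheta'(f)$ by at most $\pi\ell/(Wb)$, and its norm is at most $\pi\ell(1+1/b)/W$. We take the better of the two functions. □

We now construct the operator. Fix an instance and a number $0<\delta<1$. Let $\eta=0$ for part (a), and put $\gamma=\gamma(K)-\eta$. Fix also functions $g_1,\dots,g_l:\Omega\to\mathbb R$ and continuous real functions $\rho_1,\dots,\rho_l$ on the set of all distributions on $\Omega$. These will be chosen at the end.

For a distribution $\mu$ on $\Omega$ and $s\in\Omega_j$ put

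$$w_j(s)=\big(\mu_j(s)-p_j(s)-\delta\big)_+,\qquad t_j(s)=\frac{\big(p_j(s)+\delta-\mu_j(s)\big)_+}{\sum_{s'}\big(p_j(s')+\delta-\mu_j(s')\big)_+}.$$

The denominator is at least $\delta$. Let $P_j$ be the orthogonal projection of $\mathbb C^{\Omega_j}$ onto the unit vector $\sqrt{t_j}$. It acts on the $j$-th factor of $\mathbb C^\Omega=\bigotimes_j\mathbb C^{\Omega_j}$. Functions on $\Omega$ act on $\mathbb C^\Omega$ by multiplication. As $w_j$ and $t_j$ have disjoint supports, $w_jP_j=P_jw_j=0$.

Each variable $j$ receives two real parameters $u_j,v_j$. Put

$$r_j=\sqrt{u_j^2+v_j^2},\qquad \tilde r_j=\sqrt{r_j^2+\delta/n},\qquad |r|^2=\sum_jr_j^2,$$

$$\ell_i^2=4\sum_jr_j^2\sum_st_j(s)\,a_{ij}(s)^2,\qquad \lambda_i=\sqrt{\Lambda^2\ell_i^2+\delta/m}.$$

The norm condition of Definition 2.2 gives

$$\sum_i\ell_i^2\le|r|^2. \tag{3}$$

**Definition 3.4** *For $0\le\sigma\le1$ the fields are the following real functions $h$ on $\Omega$. Each has its own real parameter $y_h$.*

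*(i) Row fields: $h=\lambda_i\tan\Theta_i$, where $\Theta_i=(1-\delta)\,\vartheta(\sigma F_i-y_h)$, for $i\le m$.*

*(ii) Test fields: $h=\sigma\rho_k(\mu)g_k-y_h$, for $k\le l$.*

*(iii) Coordinate fields, present only if $\eta>0$: $h=2\sqrt\eta\,\tilde r_j\big(\sigma(q_j-\frac12)-y_h\big)$, for $j\le n$.*

*We add the test function $0$ if necessary, so that the number of fields is even. Let $\xi=(u,v,y)\in\mathbb R^{2d}$ be the list of all parameters, and name the corresponding generators $\alpha_j,\beta_j,e_h$. On $\mathbb C^\Omega\otimes S$ define*

$$N_j=(u_j-r_j)\alpha_j+v_j\beta_j,\qquad M_j=(r_j+w_j)\alpha_j+N_jP_j,\qquad M=\sum_jM_j,$$

$$H_\sigma(\xi,\mu)=M+\sum_he_hh .$$

The operator $H_\sigma(\xi,\mu)$ is Hermitian and continuous in $(\sigma,\xi,\mu)$. It interchanges the spaces $E^\pm=\mathbb C^\Omega\otimes S^\pm$. The $M_j$ anticommute with each other and with all $e_h$. From

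$$M_j=(u_j\alpha_j+v_j\beta_j)P_j+(r_j+w_j)\alpha_j(1-P_j)$$

we get

$$M_j^2=r_j^2P_j+(r_j+w_j)^2(1-P_j). \tag{4}$$

Suppose that $Y_j$ acts on $\mathbb C^{\Omega_j}$, and that the $Y_j$ are all Hermitian or all skew-Hermitian. The operators $N_jY_j$ anticommute, and $\|N_j\|\le2r_j$. Squaring their sum therefore gives

$$\Big\|\sum_jN_jY_j\Big\|^2\le4\sum_jr_j^2\|Y_j\|^2. \tag{5}$$

A unit vector $\varphi\in E^+$ is a function from $\Omega$ to $S^+$. It defines the distribution $\mu_\varphi(\omega)=\|\varphi(\omega)\|^2$. We call $(\sigma,\xi,\varphi)$ a *solution* if

$$H_\sigma(\xi,\mu_\varphi)\,\varphi=0 .$$

In the next two lemmas a solution is fixed, $\mu=\mu_\varphi$ and $H=H_\sigma(\xi,\mu)$.

**Lemma 3.5** *Every solution has the following properties.*

*(i) $\mu_j(s)\le p_j(s)+\delta$ for all $j$ and $s$. Hence $w_j=0$ and $M_j^2=r_j^2$.*

*(ii) $|r|^2=\sum_h\mathbb Eh^2$.*

*(iii) For every field $h$ and every $G:\Omega\to\mathbb R$ we have $2\,\mathbb E(hG)=\langle\varphi,e_h[M,G]\varphi\rangle$. In particular $\mathbb Eh=0$.*

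**Proof.** Since $H$ is Hermitian and $H\varphi=0$, every operator $X$ satisfies

$$\langle\varphi,(HX+XH)\varphi\rangle=0. \tag{6}$$

(i) Suppose that $w_j(s)>0$. Then $t_j(s)=0$, so the indicator $I$ of the event $\omega_j=s$ satisfies $IP_j=P_jI=0$. For $X=\alpha_jI$ we obtain $HX+XH=2(r_j+w_j(s))I$. By (6), $\mu_j(s)=0$. This contradicts $w_j(s)>0$.

(ii) The vectors $M\varphi$ and $\sum_he_hh\varphi$ have the same norm. The squares of the two operators are $|r|^2$ and $\sum_hh^2$.

(iii) For $X=e_hG$ we have $HX+XH=2hG-e_h[M,G]$. Apply (6). □

Write $B=\sum_k\rho_k(\mu)^2\operatorname{Var}_\mu(g_k)$ and $Q=\sum_k\rho_k(\mu)^2\mathcal E_\mu(g_k)$.

**Lemma 3.6** *Every solution satisfies*

*(i) $\mathbb E\tan^2\Theta_i\le1$ for all $i$,*

*(ii) $\gamma|r|^2\le B+2\delta$.*

*If $\sigma=1$, then moreover*

*(iii) $\gamma B-Q\le2\delta$,*

*(iv) inequality (1) holds, provided that $\eta>0$.*

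**Proof.** (i) We have $[F_i,M]=\sum_jN_j[a_{ij},P_j]$. Split $a_{ij}\sqrt{t_j}$ into its components parallel and orthogonal to $\sqrt{t_j}$. This shows that $\|[a_{ij},P_j]\|$ is the norm of the orthogonal component, so

$$\|[a_{ij},P_j]\|^2\le\sum_st_j(s)a_{ij}(s)^2 .$$

A further commutator with $a_{ij}$ does not increase the norm, because $|a_{ij}|\le\frac12$. By (5), both $[F_i,M]$ and $[F_i,[F_i,M]]$ have norm at most $\ell_i$. The same then holds with $\sigma F_i-y_h$ in place of $F_i$. With $\Theta=\Theta_i$, Lemma 3.3 gives $\|[\Theta,M]\|\le\Lambda\ell_i\le\lambda_i$.

Next we have $[\tan\Theta,M]=(\sec\Theta)\,X\,(\sec\Theta)$, where

$$X=\sin\Theta\,M\cos\Theta-\cos\Theta\,M\sin\Theta=\frac12\int_{-1}^1e^{\mathrm iv\Theta}[\Theta,M]e^{-\mathrm iv\Theta}\,dv .$$

Thus $\|X\|\le\lambda_i$. Apply Lemma 3.5 (iii) to the $i$-th row field and $G=\tan\Theta$. This yields

$$2\lambda_i\,\mathbb E\tan^2\Theta\le\lambda_i\|(\sec\Theta)\varphi\|^2=\lambda_i\big(1+\mathbb E\tan^2\Theta\big).$$

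Since $\lambda_i>0$, assertion (i) follows.

(ii) We bound the terms in Lemma 3.5 (ii). By (i) and (3), the row fields contribute at most $\sum_i\lambda_i^2\le\Lambda^2|r|^2+\delta$. All fields have mean zero. Hence the test fields contribute $\sigma^2B\le B$, and the coordinate fields contribute at most $\eta\sum_j\tilde r_j^2=\eta(|r|^2+\delta)$. Rearranging gives (ii).

(iii) Let $h$ run over the test fields. Put $\bar h_j=\mathbb E(h\mid\omega_k,\ k\ne j)$, with the value 0 on lines of measure zero, and put

$$V_j=\sum_he_h(h-\bar h_j).$$

The function $\bar h_j$ does not depend on $\omega_j$, so it commutes with $M_j$. Therefore

$$\sum_he_h[M_j,h]=-(M_jV_j+V_jM_j).$$

Also $\|M_j\varphi\|=r_j$ and $\sum_j\|V_j\varphi\|^2=Q$. Apply Lemma 3.5 (iii) with $G=h$ and sum over the test fields:

$$2B=-\sum_j\langle\varphi,(M_jV_j+V_jM_j)\varphi\rangle\le2\sum_jr_j\|V_j\varphi\|\le2|r|\sqrt Q .$$

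Together with (ii) this gives

$$2\gamma B\le\gamma^2|r|^2+Q\le\gamma B+2\delta+Q .$$

(iv) Let $L(b)=\ln\mathbb E\exp\langle b,q-\mathbb Eq\rangle$ and $G=e^{\langle b,q\rangle}$. Then

$$[M,G]=G^{1/2}\Big(\sum_jN_jY_j\Big)G^{1/2},\qquad Y_j=e^{-b_jq_j/2}P_je^{b_jq_j/2}-e^{b_jq_j/2}P_je^{-b_jq_j/2}.$$

The off-diagonal entries of the $2\times2$ matrix $P_j$ lie in $[0,\frac12]$. Hence $Y_j$ is skew-Hermitian with $\|Y_j\|\le|\sinh(b_j/2)|$.

For the $j$-th coordinate field $h$ we have $2\,\mathbb E(hG)=4\sqrt\eta\,\tilde r_j\,\partial_jL(b)\,\mathbb EG$. Combine the identities of Lemma 3.5 (iii) for these fields, using the entries of a real unit vector as coefficients. The same combination of the generators $e_h$ is unitary. Using (5) and maximizing over the unit vector, we obtain

$$16\eta\sum_j\tilde r_j^2\,(\partial_jL(b))^2\le4\sum_jr_j^2\sinh^2(b_j/2). \tag{7}$$

Since $|\partial_jL|\le1$, the function $L(b)-\|b\|_2^2/(4\sqrt\eta)$ attains its maximum. At a maximizer $b_j=2\sqrt\eta\,\partial_jL(b)$. So $|b_j|\le2$, and hence $2|\sinh(b_j/2)|\le1.2\,|b_j|$. Now (7) reads

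$$4\sum_j\tilde r_j^2b_j^2\le1.44\sum_j\tilde r_j^2b_j^2 .$$

All $\tilde r_j$ are positive, so $b=0$. The maximum is therefore 0, which is (1). □

**Proposition 3.7** *There is a solution with $\sigma=1$.*

**Proof.** We apply Lemma 3.2 to the maps $H_\sigma(\xi,\mu_\varphi)\varphi$, preceded by further deformations. Condition (i) of that lemma is clear.

First we check that $\xi$ is bounded on the set of all solutions. By continuity of the $\rho_k$, the number $B$ is bounded, so $|r|$ is bounded by Lemma 3.6 (ii). Each field has the sign of $\sigma f-y_h$, where $f$ is one of the uniformly bounded functions $F_i$, $\rho_k(\mu)g_k$, $q_j-\frac12$. As $\mathbb Eh=0$, we get $|y_h|\le\max|f|$.

It remains to deform $H_0$ to the form required in Lemma 3.2, through operators which are invertible for $\xi\neq0$. At $\sigma=0$ each field is a constant with the sign of $-y_h$. By (4),

$$H_0^2=\sum_jM_j^2+\sum_hh^2\ \ge\ |r|^2+\sum_hh^2>0\qquad(\xi\ne0).$$

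This remains true during the following three linear deformations, carried out in turn:

1. Move each $w_j$ to 0.
2. Move each $t_j$ to the uniform distribution.
3. Move each $h$ to $-y_h$.

The resulting operator does not depend on $\mu$. It preserves the joint eigenspaces of the commuting projections $P_j$. The eigenspace on which all $P_j$ equal 1 is a line. Over it the operator is $c(\xi)$, formed with the generators $\alpha_j,\beta_j,-e_h$.

On any other joint eigenspace some $P_j$ vanishes. There the operator is Clifford multiplication by a vector of length $\|\xi\|_2$ whose $\alpha_j$-coordinate is $r_j\ge0$. So the linear deformation to the constant $\alpha_j$ stays invertible for $\xi\ne0$. We have reached the form in Lemma 3.2 (iii), with $k=1$. □

**Proof of Theorem 3.1:**

(a) and (b). Let $\mathcal C$ be the set of roundings of width $K$. In case (b) include only those which satisfy (1). The set $\mathcal C$ is compact; we do not assume that it is non-empty.

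Suppose that no member of $\mathcal C$ satisfies $ES(\gamma)$. The function

$$\Phi_g(\mu)=\gamma\operatorname{Var}_\mu(g)-\mathcal E_\mu(g)$$

is continuous in $\mu$. By compactness there are $g_1,\dots,g_l$ such that every $\mu\in\mathcal C$ has $\Phi_{g_k}(\mu)>0$ for some $k$. Use these functions in Definition 3.4, with $\rho_k=\max(\Phi_{g_k},0)$.

For each $\delta$, Proposition 3.7 gives a solution with $\sigma=1$. Let $\mu^\delta$ be its distribution, and let $y_i^\delta$ be the parameter of its $i$-th row field. Lemma 3.6 (iii) becomes

$$\sum_k\rho_k(\mu^\delta)^3\le2\delta. \tag{8}$$

We have $|y_i^\delta|\le\max|F_i|$. So along a sequence $\delta\to0$ we may assume that $\mu^\delta\to\mu$ and $y_i^\delta\to y_i$.

By Lemma 3.5 (i), $\mu_j\le p_j$, and therefore $\mu_j=p_j$. Suppose that $|F_i(\omega)-y_i|\ge K/2$. Then $\tan^2\Theta_i(\omega)\to\infty$ along the sequence, and Lemma 3.6 (i) forces $\mu(\omega)=0$. Thus $\mu$ has width $K$. In case (b), inequality (1) passes to the limit.

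Hence $\mu\in\mathcal C$. But (8) gives $\rho_k(\mu)=0$ for all $k$, contrary to the choice of the $g_k$.

(c) Let $J$ be the involution of $\mathbb C^\Omega$ induced by $q\mapsto\mathbf 1-q$. Restrict $\mathcal C$ to invariant distributions. For such $\mu$ the quadratic form $g\mapsto\Phi_g(\mu)$ is $J$-invariant, so each $g_k$ can be chosen even or odd.

Call the row fields, the coordinate fields and the test fields with odd $g_k$ *odd*. For these we set $y_h=0$ and remove $y_h$ from the list $\xi$, but keep the generator $e_h$. They are then odd functions on $\Omega$. By adding zero test functions we make both the number of odd fields and the number of other fields even.

Let $\Gamma$ be the product of the generators of the odd fields, normalized to be a Hermitian involution. It anticommutes with these generators and commutes with all others. Replace $E^\pm$ by their subspaces fixed by $J\otimes\Gamma$. For $\varphi$ in the new space $E^+$ the distribution $\mu_\varphi$ is invariant. Hence $w_j=0$, the $t_j$ are uniform, and $H_\sigma(\xi,\mu_\varphi)$ commutes with $J\otimes\Gamma$. So it maps the new $E^+$ to the new $E^-$. Lemmas 3.5 and 3.6 apply unchanged.

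In Proposition 3.7 the odd fields vanish at $\sigma=0$, and all deformations commute with $J\otimes\Gamma$. On the line where all $P_j$ equal 1 we have $J=1$. This line therefore contributes the non-zero subspace of $S$ on which $\Gamma=1$. There the involution defining $S^\pm$ is a fixed multiple of the product of the remaining generators. So this subspace splits into $k\ge1$ isomorphic irreducible graded modules for those generators. Lemma 3.2 applies again, and the argument ends as before. □

The loss in Theorem 3.1 (a) is asymptotically optimal, and a single constraint already shows this.

**Theorem 3.8** *Let $\gamma^*(K)$ be the supremum of all $\gamma$ such that every instance has a rounding of width $K$ satisfying $ES(\gamma)$. Then*

$$\gamma^*(K)=1-\frac{\pi^2+o(1)}{K^2}\qquad(K\to\infty).$$

**Proof.** The lower bound is Theorem 3.1 (a). For the upper bound take $A=(1,\dots,1)$ and $p=(\frac12,\dots,\frac12)$, and let $\mu$ be a rounding of width $K$ satisfying $ES(\gamma)$. Let $\nu_k$ be the probability that $\sum_jq_j=k$. The $k$ with $\nu_k>0$ lie in an interval $[z-\frac K2,z+\frac K2]$ which contains $n/2$.

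Put $\psi(a,b)=ab/(a+b)$ and $\psi(0,0)=0$. For $a,b\ge0$,

$$\psi(a,b)=\min_{w\in\mathbb R}\ \tfrac14\big((1-w)^2a+(1+w)^2b\big). \tag{9}$$

So $\psi$ is monotone, homogeneous and superadditive. Apply $ES(\gamma)$ to each $q_j$ and sum over $j$. Then group the edges $\{q,q'\}$ of the cube by levels:

$$\frac{\gamma n}4\le\sum_{\{q,q'\}}\psi\big(\mu(q),\mu(q')\big)\le\sum_k\psi\big((n-k)\nu_k,(k+1)\nu_{k+1}\big)\le\Big(\frac n2+K\Big)\sum_k\psi(\nu_k,\nu_{k+1}).$$

Fix $0<\varepsilon<1$, and put $\kappa=(1-\varepsilon)\pi/K$ and $w(x)=\kappa\tan(\kappa x)$. Use the value $w(k+\frac12-z)$ in (9) for the $k$-th term. Then $2\sum_k\psi(\nu_k,\nu_{k+1})$ is at most the maximum over $|x|\le K/2$ of

$$1-\big(w(x+\tfrac12)-w(x-\tfrac12)\big)+\tfrac12\big(w(x+\tfrac12)^2+w(x-\tfrac12)^2\big).$$

We have $w'=\kappa^2+w^2$. For large $K$ we also have $(w^2)''=O_\varepsilon(K^{-4})$ on $|x|\le(K+1)/2$. By the trapezoidal rule the last display equals $1-\kappa^2+O_\varepsilon(K^{-4})$. Letting $n\to\infty$ gives

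$$\gamma^*(K)\le1-\frac{(1-\varepsilon)^2\pi^2}{K^2}+O_\varepsilon(K^{-4}).$$

As $\varepsilon$ was arbitrary, the theorem follows. □

## 4 Applications

**Bounded Differences**

A function $f:\Omega\to\mathbb R$ has bounded differences $d_1,\dots,d_n$ if changing the $j$-th coordinate changes $f$ by at most $d_j$. As in [21] we write $\Delta=\sum_jd_j^2$, and we assume $\Delta>0$. The passage from a variance inequality to exponential tails is due to Gromov and Milman [11]. We include the short argument of Aida and Stroock [3].

**Proposition 4.1** *Let $\mu$ satisfy $ES(\gamma)$ and let $f$ have bounded differences. Then $\operatorname{Var}(f)\le\Delta/(4\gamma)$, and for all $\epsilon>0$*

$$\mathbb P\big(|f-\mathbb Ef|\ge\epsilon\big)\le8\exp\big(-2\epsilon\sqrt{\gamma/\Delta}\big).$$

**Proof.** The first assertion follows from $\mathcal E_j(f)\le d_j^2/4$.

For the second let $\mathbb Ef=0$ and $Z(s)=\mathbb Ee^{sf}$. The inequality $(e^a-e^b)^2\le\frac12(a-b)^2(e^{2a}+e^{2b})$ gives $\mathcal E_j(e^{sf/2})\le s^2d_j^2Z(s)/8$. Hence

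$$\Big(1-\frac{s^2\Delta}{8\gamma}\Big)Z(s)\le Z(s/2)^2 .$$

Iterate this from $s=2\sqrt{\gamma/\Delta}$. We have $Z(s/2^k)^{2^k}\to1$, and $(1-x)^{-1}\le4^x$ for $0\le x\le\frac12$. Therefore

$$Z(s)\le\prod_{k\ge0}\big(1-\tfrac12\,4^{-k}\big)^{-2^k}\le4 .$$

Markov's inequality for $f$ and for $-f$ completes the proof. □

**Lattice Approximation**

**Theorem 4.2** *Let $C$ be an $m\times n$ matrix with entries in $[-1,1]$ and at most $t\ge1$ non-zero entries in each column, and let $p\in[0,1]^n$. There is a random $q\in\{0,1\}^n$ with mean $p$ and all of the following properties.*

*(i) $\|C(p-q)\|_\infty\le4\pi\sqrt t$ with probability one.*

*(ii) $\mathbb E\exp\langle b,q-p\rangle\le\exp(\|b\|_2^2/2)$ for all $b\in\mathbb R^n$.*

*(iii) Every $f$ with bounded differences satisfies $\operatorname{Var}(f)\le\Delta/2$ and $\mathbb P(|f-\mathbb Ef|\ge\epsilon)\le8\exp(-\epsilon\sqrt{2/\Delta})$.*

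*(iv) For every symmetric matrix $D=(d_{jk})$, the form $f_D=(q-p)^TD(q-p)$ satisfies*

$$|\mathbb Ef_D|\le\tfrac12\operatorname{trace}\big((D^2)^{1/2}\big),\qquad\operatorname{Var}(f_D)\le\sum_{j,k}d_{jk}^2 .$$

**Proof.** Apply Theorem 3.1 (b) to $A=C/\sqrt t$ with $K=4\pi$ and $\eta=\frac14$. This gives (i), (ii) and $ES(\frac12)$. Proposition 4.1 gives (iii).

By (iii) for linear functions, the covariance matrix of $q$ lies between $0$ and $\frac12I$. The mean of $f_D$ is the trace of $D$ times this matrix, which proves the first bound in (iv). Changing $q_j$ from 0 to 1 changes $f_D$ by

$$d_{jj}(1-2p_j)+2\sum_{k\ne j}d_{jk}(q_k-p_k).$$

The mean square of this expression is at most $2\sum_kd_{jk}^2$. Hence $\mathcal E_j(f_D)\le\frac12\sum_kd_{jk}^2$, and $ES(\frac12)$ gives the second bound. □

**Remark** One may always take $t=m$. Then (i) is Spencer's order $\sqrt m$, while the fluctuations in (iii) have the same scale $\sqrt\Delta$ as in the martingale analysis of [21]. The rounding does not depend on the objective functions.

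**Balanced Colourings**

**Theorem 4.3** *Let $A$ be an $m\times n$ matrix with columns of Euclidean norm at most 1. Let $K>2\pi$ and $\gamma=\gamma(K)$. There is a set $X=-X\subseteq\{-1,+1\}^n$ with $\|Ax\|_\infty\le K$ for all $x\in X$, such that the following hold.*

*(i) $X$ is the support of a distribution which is invariant under negation and whose Glauber dynamics has spectral gap at least $\gamma/n$.*

*(ii) Any two points of $X$, in particular $x$ and $-x$, are joined within $X$ by single sign changes.*

*(iii) $|X|\ge2^{\gamma n}$.*

*(iv) Let $f_1,\dots,f_l$ be odd functions on $\{-1,+1\}^n$ with bounded differences, and let $\Delta_1,\dots,\Delta_l$ be their values of $\Delta$. Then some $x\in X$ satisfies $|f_k(x)|\le\frac12\sqrt{\Delta_k/\gamma}\,\ln(9l)$ for all $k$.*

**Proof.** Take the invariant rounding with $ES(\gamma)$ from Theorem 3.1 (c). Put $x=2q-\mathbf 1$, and let $X$ be the support of $x$. Since $Ax=Aq-A(\mathbf 1-q)$, we have $\|Ax\|_\infty\le K$ on $X$. Assertion (i) is $ES(\gamma)$.

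The indicator $f$ of a connected component of $X$ has $\mathcal E_\mu(f)=0$. So it is constant on $X$, which proves (ii).

The binary entropy of a number $u\in[0,1]$ is at least $4u(1-u)$. Hence the entropy of $q_j$ given all other coordinates is at least $4\mathcal E_j(q_j)\ge4\gamma\operatorname{Var}(q_j)=\gamma$ bits. By the chain rule the entropy of $q$ is at least $\gamma n$, which proves (iii).

Odd functions have mean zero under an invariant distribution. By Proposition 4.1 each inequality in (iv) fails with probability at most $8/(9l)$, so they can all be satisfied. □

## 5 Concluding Remarks

(a) Our results are existence theorems. Lemma 3.2 gives no efficient way to compute the transition probabilities of the Glauber dynamics. Can a rounding as in Theorem 3.1 be sampled in polynomial time, and does it admit pessimistic estimators in the sense of [21]?

(b) For non-linear functions we have proved exponential tails, whereas Azuma's inequality gives Gaussian tails. We do not know whether a rounding of bounded width can always satisfy a logarithmic Sobolev inequality, or a Gaussian bounded difference inequality, with an absolute constant.

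(c) The barrier treats one row at a time, so the proof is specific to the maximum norm. The criterion of [13] applies to many other convex bodies, including those of the matrix discrepancy problems in [4]. It would be interesting to know whether Theorem 3.1 extends to all of them.

(d) Theorem 3.8 concerns large $K$. We do not claim that the threshold $2\pi$ is optimal.
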